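# Quantize Often, Pay log log n: The Bit-Width of Interactive Tree-Allreduce

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Tree-Allreduce rounds partial sums at every level, and the errors accumulate. Interaction and vector quantization might be expected to prevent this. We prove that they save at most a factor of two in the number of bits.

On a complete tree of depth $D$ with i.i.d. Gaussian inputs of any dimension, recovering a fixed fraction $\alpha$ of the variance of the sum requires $(\frac14-o(1))\,\alpha\log_2 D$ bits per coordinate on some link. This holds with a free downlink and up to $2^{2^{D^{o(1)}}}$ adaptive messages per link. One pass attains $(\frac12+o(1))\,\alpha\log_2 D$, and this constant is optimal for one pass. On a binary tree with $n$ workers, the best variance factor at a fixed bit-width is therefore $\Theta(\log\log n)$. The proof rests on a dimension-free entropy inequality for martingales driven by many players.

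## 1 Introduction

Data-parallel training spends much of its time summing gradients with Allreduce. Quantization shortens the messages, but a sum of quantized vectors no longer fits the original format. Either the format grows or each node rounds again.

Global-QSGD, by Xin, Canini, Richtárik and Horváth [1], offers both options. Linear dithering adds integers exactly and reserves $\log n$ bits for overflow. Exponential dithering needs only about $\log\log n$ bits, but its variance bound on a binary tree carries a factor $(9/8)^{\log_2 n}\approx n^{0.17}$. This leaves open what the tree really costs. **Can a bit-width independent of $n$ be as accurate as quantizing the exact sum once?**

The polynomial factor is easy to remove. The difficulty is to show that anything must be paid, because an interactive node need not round at all. Suppose that four children report their estimates as random walks with steps $\pm1$. Their parent can poll them until the sum has moved by exactly $\pm2$, and then forward one bit. This takes one poll per child on average and loses nothing. In high dimension, nodes can also interleave pieces of vector codewords, choosing each codebook in response to the others.

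We show that the answer is nevertheless negative. Our contributions are the following.

- We prove an $\Omega(\log D)$ lower bound on the bit-width of interactive protocols, for every dimension and fan-in (§3).
- We match it within a factor $2+o(1)$ by an unbiased one-pass scheme, and we determine the exact leading constant for one pass.
- We prove that a martingale driven by many players has a high-entropy endpoint whenever its quadratic variation has a short approximate description (§5). The number of players may be far smaller than the dimension.

## 2 Related Work

**Upper bounds.** Unbiased quantizers such as QSGD [2] can be applied at every hop. Jayaram and Woodruff [3] use randomized rounding along a tree, with precision logarithmic in its depth, for moment estimation. Our upper bound combines these known ideas with shared sparsification. DynamiQ [4] is a recent system for multi-hop requantization, with a heuristic comparison of ring and butterfly errors.

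**Lower bounds.** The closest work is by Yang, Grover and Kar [5], who show that distortion accumulates additively on trees. Their rate bound subtracts a term proportional to the total distortion. It is sharp as that distortion tends to zero, and vacuous at the constant relative error used in gradient compression.

Su and El Gamal [6] give a cut-set bound, which is constant in our regime, and a stronger bound for weighted-sum protocols. The multi-pass coin bound of Braverman et al. [7] concerns summands that arrive one at a time, whereas a balanced tree merges sums of equal size. For one-pass scalar reconstruction on trees, Jain, Koehler, Liu and Mossel [8] exploit the conflict between asymptotic normality and bounded memory. We use the same conflict, but adaptive stopping destroys normality.

**Table 1. Lower bounds for multi-hop aggregation.**

| Result | Setting | Interaction | Growing bound at constant relative error |
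|---|---|---|---|
| Cut-set [6] | any network | yes | no |
| Distortion accumulation [5] | trees | yes | no |
| Coin problem [7] | a stream | several passes | yes |
| This paper | balanced trees | yes | yes |

**Tools.** The stability notion in §5 is a variant of entropic stability [9], and the way we enforce it is related to entropy-efficient decompositions [10]. Martingale embeddings were used for high-dimensional central limit theorems in [11]. We also use Lindeberg replacement, dyadic sewing [12], Cuculescu's projections [13], the method of mixtures [14] and Lasry–Lions regularization [15].

## 3 Formulation and Main Results

### 3.1 Formulation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Euclidean, Frobenius and trace norms. Information is measured in nats, and $C$ denotes absolute constants.

The network is a complete tree of depth $D\ge2$ and fan-in $\Delta\ge2$. Its $n=\Delta^D$ leaves hold $x_1,\dots,x_n\in\mathbb R^d$. The root outputs an estimate $\hat S$ of $S=\sum_i x_i$.

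**Definition 1 (Protocol).** All randomness is shared, and there are finitely many synchronous rounds. In each round, each direction of each link carries a word from a finite prefix-free set. This set is determined by the randomness and the earlier transcript of that link, and may consist of the empty word alone. The sender chooses the word as any function of what it has seen.

A protocol has *width* $b$ if each link carries at most $bd$ upward bits in expectation. It uses *$r$ messages*, $r\ge1$, if no link ever carries more than $r$ nonempty upward words. Downward words are free. A *one-pass* protocol sends none before the root outputs.

**Definition 2 (Efficiency).** A protocol has efficiency $\alpha\in(0,1]$ if, for independent $x_i\sim\mathcal N(0,I_d)$,
$$\mathbb E\|\hat S-S\|^2\le(1-\alpha)\,\mathbb E\|S\|^2 .$$

If $\hat S$ is unbiased with $\mathbb E\|\hat S-S\|^2\le\omega\,\mathbb E\|S\|^2$, then $\hat S/(1+\omega)$ has efficiency $1/(1+\omega)$. Thus $1/\alpha$ corresponds to the usual variance factor $1+\omega$.

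### 3.2 Bounds on the Bit-Width

**Theorem 1 (Lower bound).** Let $\lambda=\log_2(D\log_2 2r)$. For all $d$ and $\Delta$, every protocol with $r$ messages and efficiency $\alpha$ has width
$$b\ \ge\ \frac\alpha4\Big(\log_2\frac{\alpha^2D}{\lambda}-C\Big).$$
For one-pass protocols, $b\ge\frac\alpha2\big(\log_2\frac{\alpha D}{\lambda}-C\big)$.

**Theorem 2 (Upper bound).** Suppose the inputs have integer entries of magnitude at most $2^w$. For every $s\in\{1,\dots,d\}$ and $\epsilon\in(0,1]$, there is an unbiased one-pass protocol that sends at most
$$s\Big(\tfrac12\log_2\tfrac D\epsilon+4\Big)+\log_2(w+2+3\log_2 n)+1$$
bits per link. For independent inputs with a common mean, it satisfies $\mathbb E\|\hat S-S\|^2\le\omega\,\mathbb E\|S\|^2$ with $1+\omega=(1+\epsilon)d/s$.

**Corollary 3.** Let $D\to\infty$, with $d\ge\log_2 n$ and $\log_2\log_2 2r\le D^{o(1)}$. For fixed $\alpha\in(0,1)$, the least width satisfies
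$$\big(\tfrac14-o(1)\big)\,\alpha\log_2D\ \le\ b^*\ \le\ \big(\tfrac12+o(1)\big)\,\alpha\log_2D .$$
For fixed $b>0$, the best efficiency satisfies
$$\big(\tfrac14-o(1)\big)\frac{\log_2D}{b}\ \le\ \frac1{\alpha^*}\ \le\ \big(\tfrac12+o(1)\big)\frac{\log_2D}{b}.$$
For one-pass protocols, both upper bounds are asymptotically exact.

On a binary tree, the factor $n^{0.17}$ can therefore be replaced by $\Theta(\log\log n)$ and by nothing smaller. A hard cap of $bd$ bits per link forces $r\le bd$. Under such a cap, the condition on $r$ is automatic whenever $d$ is at most quasi-polynomial in $n$.

## 4 Overview of the Lower Bound

As messages arrive, the conditional mean of a partial sum evolves as a martingale. We call its predictable quadratic variation its *clock*. The polling parent of §1 lands on a grid point at the price of a random clock. The proof shows that this price cannot be paid at every level.

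**Step 1: Find quiet levels.** The trace and the log-determinant of the posterior covariance give two bounded potentials that increase towards the root. Over most short ranges of levels, both barely change.

**Step 2: Stabilize.** One bit of a vector codeword can move the mean very far. In the analysis, we reveal a little extra information to remove such jumps.

**Step 3: Compare with Brownian motion.** On quiet levels, many sibling subtrees have almost the same clock, and one link describes it. Their estimates then have nearly the entropy of Gaussian vectors quantized to mean-square precision $\sqrt{\lambda/D}$.

## 5 Entropy of Interleaved Martingales

**Definition 3 (Stability).** A finitely supported random vector $a$ is *$\kappa$-stable* if
$$\mathbb E\big\|\mathbb E[a\mid P]-\mathbb Ea\big\|^2\le\kappa\, I(a;P)$$
for every random variable $P$ jointly distributed with $a$.

**Definition 4 (Interleaved martingale).** Let $(\mathcal G_t)_{t=0}^T$ be a filtration on a finite probability space, with $\mathcal G_0$ trivial and $T$ a power of two. Let $M_t=\sum_{u=1}^pM^u_t\in\mathbb R^N$, where each $M^u$ is a martingale started at zero and $\mathbb E\|M_T\|^2\le N$. We call $M$ a *$\kappa$-stable interleaved martingale* if

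- at each step, only one prescribed player $u$ can move, and
- each increment $M^u_t-M^u_s$ is $\kappa$-stable conditionally on each atom of $\mathcal G_s$.

Its clock is $Q_t=\sum_{s\le t}\operatorname{Cov}(M_s\mid\mathcal G_{s-1})$.

**Theorem 4 (Entropy inequality).** Let $M$ be as above, and put $\beta=(\kappa\sqrt p)^{1/3}$. Let $W,J$ be arbitrary random variables on the same space, indexing points $c_W\in\mathbb R^N$ and matrices $0\preceq q_J\preceq I$. For every $\tau\in(0,1]$,
$$H(W)\ \ge\ \tfrac12\ln\tfrac1\tau\;\mathbb E\operatorname{tr}q_J-\frac{246}\tau\Big[\mathbb E\|M_T-c_W\|^2+\mathbb E\|Q_T-q_J\|_1+H(J)+N\beta\log_22T\Big].$$

The theorem follows from three lemmas. Assume $\beta\le1$ and let $Z\sim\mathcal N(0,\beta I)$. For a function $h$, put $\bar h(x)=\mathbb Eh(x+Z)$. For a centered vector $a$ with covariance $\Sigma$, define
$$\operatorname{Err}(h,a)=\mathbb E\bar h(a)-\bar h(0)-\tfrac12\operatorname{tr}\big(\Sigma\,\nabla^2\bar h(0)\big).$$
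This expression is linear in $h$ and vanishes for affine $h$.

**Lemma 5 (One increment).** If $a$ is centered and $\kappa$-stable, $v=\mathbb E\|a\|^2$, and $\nabla h$ is $L$-Lipschitz, then
$$|\operatorname{Err}(h,a)|\le\beta Lv+\frac{\beta}{4\sqrt p}\sqrt{v\,\mathbb E\|\nabla h(Z)\|^2}.$$

**Lemma 6 (Transfer).** Let $\Phi(x,Q)$ have an $L$-Lipschitz gradient in $x$ and be $L$-Lipschitz in $Q$ for the trace norm. Suppose that $\mathbb E\Phi(x+g,Q+\Sigma)\ge\Phi(x,Q)$ for all $x$, all $Q,\Sigma\succeq0$, and $g\sim\mathcal N(0,\Sigma)$. Then
$$\mathbb E\Phi(M_T,Q_T)\ge\Phi(0,0)-3LN\beta\log_22T .$$

For finite families $(c_w)$, $(q_j)$ as in Theorem 4 and positive probability vectors $(\mu_w)$, $(\pi_j)$, define
$$F(x,Q)=\min_w\Big[\frac{\|x-c_w\|^2}{\tau}+\ln\frac1{\mu_w}\Big]+\min_j\Big[\frac{82}\tau\Big(\|Q-q_j\|_1+\ln\frac1{\pi_j}\Big)-\tfrac12\ln\tfrac1\tau\operatorname{tr}q_j\Big].$$

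**Lemma 7 (Continuous martingales).** Let $M$ be the terminal value of a continuous martingale started at zero, whose terminal quadratic variation matrix $Q$ is bounded. Then $\mathbb EF(M,Q)\ge0$.

## 6 Variance Analysis on the Tree

Fix a protocol of efficiency $\alpha$ and take Gaussian inputs. For a non-root node $v$ of height $\ell$, let $\Pi_v$ be the two-way transcript on the link above it. Let $X_v$ be $\Delta^{-\ell/2}$ times the sum of the inputs below it.

For the analysis only, let $Y$ consist of the shared randomness and the observations $\sqrt\gamma\,x_i+Z_i$, where the $Z_i$ are independent standard Gaussians. Let $U_v$ and $C_v$ be the conditional mean and covariance of $X_v$ given $(\Pi_v,Y)$.

Set
$$k_1=\lceil2\log_2D\rceil,\qquad k_2=k_1+\lceil18\log_2D+6\log_2\log_22r\rceil,\qquad k=k_1+k_2\le25\lambda,$$
and assume $k\le D/2$. Draw $\gamma\in[0,1/D]$, a height $\ell\in\{0,\dots,D-1-k\}$, and a node $z$ of height $\ell+k$, all uniformly. We use the following terms.

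- The *groups* are the $m_1=\Delta^{k_1}$ descendants $v$ of $z$ at height $\ell+k_2$.
- The *players* are the descendants $u$ of $z$ at height $\ell$. Each group has $m_2=\Delta^{k_2}$ of them.
- The *context* consists of $\gamma$, $z$, $Y$ and the inputs not below $z$. A subscript $c$ denotes conditioning on it.

Put $\Pi=(\Pi_u)_u$ and $\bar C_v=\operatorname{avg}_{u\in v}C_u$. With fresh standard Gaussians $Z_u'$, define
$$\zeta=\frac1D+\frac1d\operatorname{avg}_u\Big[\operatorname{mmse}_c(X_u\mid\Pi)-\operatorname{mmse}_c(X_u\mid\Pi,\ X_u/D+Z'_u)\Big],$$
where mmse is the minimum mean squared error. The number $\zeta$ depends only on the context.

**Lemma 8 (Stabilization).** For each context there is a $(D^3/m_2)$-stable interleaved martingale in $\mathbb R^{m_1d}$, with $p=m_1m_2$ and $T\le2p^2r$, for which $\Pi$ is $\mathcal G_T$-measurable. It has $M_T=(M_v)_v$ and $Q_T=\operatorname{diag}(Q_v)_v$, where
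$$\operatorname{avg}_v\mathbb E_c\big\|M_v+\mathbb E_cX_v-\mathbb E_c[X_v\mid\Pi]\big\|^2\le2\zeta d,\qquad \operatorname{avg}_v\mathbb E_c\|Q_v+\bar C_v-I\|_1\le C\zeta d .$$
For a one-pass protocol, also $\mathbb E_c\|Q_v-\mathbb E_cQ_v\|_1\le d/D$.

**Lemma 9 (Quiet levels).** We have
$$\mathbb E\zeta\le\frac2D,\qquad \mathbb E\operatorname{avg}_v\big\|\mathbb E_c[X_v\mid\Pi]-U_v\big\|^2\le\frac{50\lambda d}D,\qquad \mathbb E\operatorname{avg}_v\operatorname{tr}\bar C_v\le(1-\alpha)d .$$
Moreover, there is a matrix $0\preceq B\preceq I$, determined by the context and $\Pi_z$, such that
$$\mathbb E\operatorname{tr}B\le(1-\alpha)d,\qquad \mathbb E\operatorname{avg}_v\|\bar C_v-B\|_1\le Cd\sqrt{\lambda/D}.$$

Theorem 1 follows by applying Theorem 4 with $W=(\Pi_v)_v$ and $J=\Pi_z$. All proofs are in Appendix A.

## 7 Conclusion

Keeping the relative variance of Tree-Allreduce bounded takes $\Theta(\log D)$ bits per coordinate, even with adaptive polling and vector quantization. The bound concerns link width in a single aggregation. It does not bound total traffic or the complexity of training algorithms that keep state.

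Two gaps remain. We do not know where the interactive constant lies in $[\frac14,\frac12]$, or whether the triple-logarithmic dependence on $r$ can be removed.

## A Proofs

### A.1 Proof of Theorem 2

Let $\delta=\ln(1+\epsilon)/(D+1)$. To compress $x\in\mathbb Z^s$, let $\eta$ be the largest power of two not exceeding $\max\{1,2\sqrt{\delta/s}\,\|x\|\}$. Round each entry without bias to a neighboring multiple of $\eta$. There is no error if $\eta=1$. Otherwise the variance is at most $s\eta^2/4\le\delta\|x\|^2$. The output has norm at most $3\|x\|$.

The output divided by $\eta$ is an integer vector of norm at most $\sqrt{s/\delta}+\sqrt s$. Comparing volumes, there are at most $(2.5\sqrt{2\pi e/\delta})^s$ such vectors.

All nodes use one uniformly random set of $s$ coordinates. Each leaf compresses its restricted input, and each internal node compresses the sum of its children's messages. The root scales its result by $d/s$. Throughout, $\eta\le2^{w+1}(3\Delta)^D\le2^{w+1}n^3$, which gives the bit count.

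Fix the inputs and the coordinates. Let $S_v$ be the restricted sum below $v$, and let $V_v$ be the variance of the message of $v$. Then
$$V_v\le(1+\delta)\sum_{u\text{ child of }v}V_u+\delta\|S_v\|^2 .$$
For independent inputs with a common mean, the sum of $\mathbb E\|S_v\|^2$ over any level is at most $\mathbb E\|S_{\rm root}\|^2$. Hence
$$\mathbb EV_{\rm root}\le\big((1+\delta)^{D+1}-1\big)\mathbb E\|S_{\rm root}\|^2\le\epsilon\,\mathbb E\|S_{\rm root}\|^2 .$$
Averaging over the coordinates shows that $\hat S$ is unbiased and that $\mathbb E\|\hat S\|^2\le(1+\epsilon)\frac ds\mathbb E\|S\|^2$. ∎

### A.2 Proof of Corollary 3

The lower bounds follow from Theorem 1, since $\lambda=D^{o(1)}$. For fixed $b$, apply it with $\alpha=(4+\delta)b/\log_2D$ for any fixed $\delta>0$, or with $2+\delta$ in the one-pass case.

For the upper bounds, round the Gaussian entries to a symmetric grid with $w=O(\log D)$ and mean squared error at most $D^{-2}$. These errors are centered and independent, so the efficiency changes by $O(1/D)$. Now apply Theorem 2 with $\epsilon=1/\log_2D$. Its additive overhead is $o(d)$. ∎

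### A.3 Proof of Lemma 5

Put $f=\nabla h$, $H=\nabla^2\bar h(0)$ and $s=\kappa/(2\beta^2)\le\beta/2$. Split $Z=Z_0+Z_1$ into independent Gaussians, with $Z_0\sim\mathcal N(0,sI)$. Then
$$\operatorname{Err}(h,a)=\int_0^1\Big(\mathbb E\langle a,f(\theta a+Z)\rangle-\theta\operatorname{tr}(\Sigma H)\Big)d\theta .$$
Fix $\theta$ and let $\hat a=\mathbb E[a\mid\theta a+Z_0]$, with covariance $\hat\Sigma$. Stability and the Gaussian capacity bound give
$$\operatorname{tr}\hat\Sigma\le\kappa\,\frac{\theta^2v}{2s}=\theta^2\beta^2v .$$
Therefore $\mathbb E\langle a,f(\theta a+Z)\rangle=\mathbb E\langle\hat a,f(\theta a+Z)\rangle$ is within $\theta^2\beta Lv$ of
$$\mathbb E\langle\hat a,f(Z)\rangle=\mathbb E\langle\phi(Z_0),f(Z)\rangle,\qquad \phi(Z_0)=\mathbb E[\hat a\mid Z_0].$$

Expand $\phi$ in Hermite polynomials. Its constant term is zero. Writing $Z_0=(\theta a+Z_0)-\theta a$ gives $\mathbb E[\hat aZ_0^\top]=\theta(\Sigma-\hat\Sigma)$. So the linear term is $\frac\theta s(\Sigma-\hat\Sigma)Z_0$. By Gaussian integration by parts, it contributes $\theta\operatorname{tr}((\Sigma-\hat\Sigma)H)$, which is within $\theta^3\beta^2Lv$ of $\theta\operatorname{tr}(\Sigma H)$.

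Conditioning on $Z$ multiplies the $L^2$ norm of the degree-$j$ term by $(s/\beta)^{j/2}$. The terms of degree at least two thus contribute at most
$$\frac s\beta\cdot\theta\beta\sqrt{v\,\mathbb E\|f(Z)\|^2}.$$
Integrate over $\theta$ and use $s=\beta/(2\sqrt p)$. ∎

### A.4 Proof of Lemma 6

**Preliminary estimates.** A $\kappa$-stable vector has covariance
$$\Sigma\preceq\tfrac\kappa2I.\tag{1}$$
To see this, observe its component along an eigenvector of eigenvalue $\sigma$ in Gaussian noise, at signal-to-noise ratio $\gamma$. Linear estimation and stability give $\gamma\sigma^2/(1+\gamma\sigma)\le\kappa\gamma\sigma/2$. Now let $\gamma\to0$.

Next, $\nabla^2\bar h(x)=\beta^{-1}\mathbb E[\nabla h(x+Z)Z^\top]$. If $\nabla h$ is $L$-Lipschitz, Bessel's inequality gives $\|\nabla^2\bar h(x)-\nabla^2\bar h(0)\|_F\le L\|x\|/\sqrt\beta$. For $\Sigma$ as in (1), we have $\|\Sigma\|_F^2\le\beta^3\operatorname{tr}\Sigma$, and so
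$$\big|\operatorname{tr}\Sigma\big(\nabla^2\bar h(x)-\nabla^2\bar h(0)\big)\big|\le\beta L\|x\|\sqrt{\operatorname{tr}\Sigma}.\tag{2}$$
For $g\sim\mathcal N(0,\Sigma)$, differentiating $\mathbb E\bar h(\sqrt\theta g)$ in $\theta$ and using (2) gives
$$|\operatorname{Err}(h,g)|\le\tfrac12\beta L\operatorname{tr}\Sigma.\tag{3}$$

Finally, a function bounded in absolute value by $A$, with an $L'$-Lipschitz gradient, has gradient norm at most $\sqrt{2AL'}$. Applied to $\Phi(\cdot,Q)-\Phi(\cdot,Q')$, this yields
$$\|\nabla\Phi(x,Q)-\nabla\Phi(x,Q')\|\le2L\sqrt{\|Q-Q'\|_1}.\tag{4}$$

**Errors at each time scale.** For a dyadic interval $A=(s,t]$, define
$$h_A(y)=\Phi(M_s+y,Q_{s+1}),\qquad a^u_A=M^u_t-M^u_s,\qquad V_A=\mathbb E\|M_t-M_s\|^2 .$$
The function $h_A$ is $\mathcal G_s$-measurable. Different players move at different steps, so $V_A=\sum_u\mathbb E\|a^u_A\|^2$. Let
$$\mathcal E_j=\sum_{|A|=2^j}\sum_u\mathbb E\operatorname{Err}(h_A,a^u_A),$$
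where each Err is computed conditionally on the start of its interval.

At the finest scale only one player moves. The hypothesis on $\Phi$ passes to its smoothing $\bar\Phi$. Compare each step with a Gaussian step of the same covariance and use (3). This gives
$$\mathbb E\bar\Phi(M_T,Q_T)\ge\bar\Phi(0,0)+\mathcal E_0-\tfrac12\beta LN.\tag{5}$$

At the coarsest scale, subtract the linear part of $h_A$ at zero, so that $\mathbb E\|\nabla h_A(Z)\|^2\le L^2N$. Lemma 5 and Cauchy–Schwarz over $u$ give $|\mathcal E_{\log_2T}|\le\frac54\beta LN$.

**Adjacent scales.** Split $A=(s,t]$ at its midpoint $t'$ into $A_1$ and $A_2$, and write $a_i=a^u_{A_i}$. Note that $h_A=h_{A_1}$. With $\Sigma_2=\operatorname{Cov}(a_2\mid\mathcal G_{t'})$, the definition of Err gives
$$\begin{aligned}\mathbb E\operatorname{Err}(h_A,a_1+a_2)={}&\mathbb E\operatorname{Err}(h_{A_1},a_1)+\mathbb E\operatorname{Err}(h_{A_2},a_2)+\mathbb E\operatorname{Err}(\tilde h,a_2)\\&+\tfrac12\mathbb E\operatorname{tr}\Sigma_2\big(\nabla^2\bar h_A(a_1)-\nabla^2\bar h_A(0)\big),\end{aligned}$$
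where $\tilde h=h_A(a_1+\cdot)-h_{A_2}$. By (2), the last term summed over $u$ is at most $\frac14\beta LV_A$ in absolute value.

The gradient of $\tilde h$ is $2L$-Lipschitz. By (4),
$$\sup_y\|\nabla\tilde h(y)\|\le L\|M_{t'}-M_s-a_1\|+2L\sqrt{\operatorname{tr}(Q_{t'+1}-Q_{s+1})},$$
and the right side has $L^2$ norm at most $3L\sqrt{V_A}$. Lemma 5 therefore gives
$$\sum_u\mathbb E|\operatorname{Err}(\tilde h,a_2)|\le2\beta LV_A+\frac{\beta}{4\sqrt p}\cdot3L\sqrt{V_A}\cdot\sqrt{pV_A}=\tfrac{11}4\beta LV_A .$$

Summing over $A$ shows that $|\mathcal E_{j+1}-\mathcal E_j|\le3\beta LN$. Hence $|\mathcal E_0|\le\beta LN(3\log_2T+\frac54)$. Substitute this into (5) and use $|\bar\Phi-\Phi|\le\frac12\beta LN$ at both ends. ∎

### A.5 Proof of Lemma 7

We use the following consequence of Jensen's inequality twice. If $\mathbb Ee^{A_j}\le1$ for every $j$, then every random index $J$ satisfies
$$\mathbb EA_J\le\mathbb E\ln(1/\pi_J).\tag{6}$$
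Let $W,J$ be the minimizers in $F(M,Q)$. Put $\delta=\mathbb E\|Q-q_J\|_1$ and $\iota=\mathbb E\ln(1/\pi_J)$.

**Capping a clock.** Fix $q\succeq0$, and start with $P_0$ equal to the orthogonal projection onto its range. Whenever $P_t(q-Q_t)P_t$ becomes singular on the range of $P_t$, remove its null directions from $P_t$. This happens at most $N$ times. By induction over these times,
$$q-\int_0^tP\,dQ\,P=P_t(q-Q_t)P_t\succeq0.\tag{7}$$
The removed directions can be chosen orthonormal, and each satisfies $e^\top Q_te=e^\top qe$ when it is removed. Writing $P$ for the final projection and $P^\perp=I-P$, we get
$$\operatorname{tr}\int P_t^\perp\,dQ_t\,P_t^\perp=\operatorname{tr}P^\perp(Q-q).\tag{8}$$

**First cap.** Cap at $2I$, and let $M'=\int P_t\,dM_t$. By (8), $\mathbb E\|M-M'\|^2\le\delta$. By (7), the clock of $M'$ is $Q'=PQP+2P^\perp\preceq2I$.

Since (8) is nonnegative, $\operatorname{rank}P^\perp\le\operatorname{tr}P^\perp(Q-q_j)\le\|Q-q_j\|_1$ for every $j$. Also $\|q_j-Pq_jP\|_1\le2\operatorname{rank}P^\perp$. Thus
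$$\|Q'-q_j\|_1\le5\|Q-q_j\|_1 .$$

**Second cap.** For each fixed $j$, cap $M'$ at $q_j$. Then continue with an independent Brownian motion to use up the remaining clock (7). The resulting martingale has deterministic terminal clock $q_j$, so its endpoint $G_j$ has law $\mathcal N(0,q_j)$.

The difference $M'-G_j$ is the endpoint of a continuous martingale. Call its clock $R_j$. By (7) and (8), $\operatorname{tr}R_j\le\|Q'-q_j\|_1$. Since $P^\perp AP^\perp\preceq2A+2PAP$ for $A\succeq0$, we also have $R_j\preceq4I+2I+I$.

Integrate the inequality $\mathbb E\exp(\langle\xi,M'-G_j\rangle-\frac12\xi^\top R_j\xi)\le1$ over $\xi\sim\mathcal N(0,I)$. This gives
$$\mathbb E\exp\Big(\tfrac1{16}\|M'-G_j\|^2-\tfrac12\operatorname{tr}R_j\Big)\le1 .$$
By (6), $\mathbb E\|M'-G_J\|^2\le40\delta+16\iota$. Therefore
$$\mathbb E\|M-G_J\|^2\le82\delta+32\iota.\tag{9}$$

**Gaussian anti-concentration.** For all $j$ and $w$,
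$$\mathbb Ee^{-\|G_j-c_w\|^2/2\tau}\le\det(I+q_j/\tau)^{-1/2}\le\tau^{\operatorname{tr}q_j/2},$$
because $0\preceq q_j\preceq I$. Apply (6) to the pair $(J,W)$, with weights $\pi_j\mu_w$:
$$\tfrac12\ln\tfrac1\tau\,\mathbb E\operatorname{tr}q_J\le\mathbb E\ln\frac1{\mu_W}+\iota+\frac{\mathbb E\|M-c_W\|^2+\mathbb E\|M-G_J\|^2}{\tau}.$$
Together with (9), this proves the lemma. ∎

### A.6 Proof of Theorem 4

The claim is trivial if $\beta>1$. Otherwise, let $\mu$ and $\pi$ be the laws of $W$ and $J$, and put $L=82/\tau$.

Take a dense sequence $\Sigma_1=0,\Sigma_2,\dots$ of positive semidefinite matrices, and let $g_i\sim\mathcal N(0,\Sigma_i)$. Define
$$F_0=F,\qquad F_m(x,Q)=\min_{i\le m}\mathbb EF_{m-1}(x+g_i,Q+\Sigma_i).$$
The value $F_m(0,0)$ is the expectation of $F$ after $m$ adaptively chosen Gaussian steps. These steps embed in a continuous martingale with bounded clock. So $F_m(0,0)\ge0$ by Lemma 7.

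The sequence decreases and is bounded below. Its limit $F_\infty$ satisfies $F_\infty(0,0)\ge0$ and $F_\infty(x,Q)\le\mathbb EF_\infty(x+g_i,Q+\Sigma_i)$ for every $i$. Like $F$, it is $L$-Lipschitz in $Q$, and $F_\infty-\|x\|^2/\tau$ is concave in $x$.

Now put
$$\Phi(x,Q)=\sup_y\big[F_\infty(y,Q)-2\|x-y\|^2/\tau\big].$$
The function $\Phi+2\|x\|^2/\tau$ is convex in $x$. The function
$$\Phi-2\|x\|^2/\tau=\sup_y\big[F_\infty(y,Q)-\|y\|^2/\tau-\|2x-y\|^2/\tau\big]$$
is concave in $x$, being a partial supremum of a jointly concave function. Hence $\nabla\Phi$ is $(4/\tau)$-Lipschitz.

As a supremum of shifted translates of $F_\infty$, the function $\Phi$ inherits the Lipschitz bound in $Q$ and the Gaussian-step inequality. The latter extends to all $\Sigma\succeq0$ by continuity. Also $\Phi(0,0)\ge0$. Lemma 6 now gives
$$\mathbb E\Phi(M_T,Q_T)\ge-3LN\beta\log_22T .$$
On the other hand, $F_\infty\le F$ and $\|y-c\|^2\le2\|x-y\|^2+2\|x-c\|^2$ give
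$$\mathbb E\Phi(M_T,Q_T)\le\frac2\tau\mathbb E\|M_T-c_W\|^2+H(W)+\frac{82}\tau\big(\mathbb E\|Q_T-q_J\|_1+H(J)\big)-\tfrac12\ln\tfrac1\tau\,\mathbb E\operatorname{tr}q_J .$$
Combining the two inequalities proves the theorem. ∎

### A.7 Proof of Lemma 8

Fix the context and put $K=D^3$. The vectors $X_u$ are independent Gaussians with covariance $I/(1+\gamma)$.

We use the standard rectangle property of protocols: given $(\Pi_u,Y)$, the inputs below $u$ are independent of all other inputs. Consequently, given the context and $\Pi$, the $X_u$ are independent with means $U_u$ and covariances $C_u$.

**Finite states.** Let $\xi_u$ be a finite-valued function of the inputs below $u$ that determines the responses of this subtree to every sequence of downward words. Refine it so that $\tilde X_u=\mathbb E_c[X_u\mid\xi_u]$ satisfies $\mathbb E_c\|X_u-\tilde X_u\|^2\le d/D$.

For a law $\nu$ of $\xi_u$, let $\psi(\nu)=\operatorname{tr}\operatorname{Cov}_\nu(\tilde X_u)-KH(\nu)$. Call $\nu$ *good* if $\psi$ equals its lower convex envelope at $\nu$. Equivalently, under $\nu$ every observation $P$ of $\xi_u$ satisfies
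$$\mathbb E\big\|\mathbb E[\tilde X_u\mid P]-\mathbb E\tilde X_u\big\|^2\le K\,I(\xi_u;P).\tag{10}$$
The initial law is good. Indeed, shifting the mean of a Gaussian with covariance at most $I$ by a vector $a$ costs relative entropy at least $\|a\|^2/2$, and $K\ge2$.

By compactness and Carathéodory's theorem, every $\nu$ is a finite mixture that attains the envelope, and the components of this mixture are good. Fix one such mixture for each $\nu$, and call its component label a *hint*. Comparing with the trivial mixture shows that a hint carries information about $\xi_u$ of at most $1/K$ times the variance it removes.

**The martingale.** Order the players' nonempty upward words by round, breaking ties by index. The earlier words determine who sends the next one. That word is a function of the earlier words and the sender's $\xi_u$.

Cycle through the $p$ players. At the turn of the next sender, reveal its word and then a hint for its current conditional law. At other turns, reveal nothing. This takes at most $p^2r$ steps, which we pad to a power of two. Let $\mathcal G_t$ be the resulting filtration.

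Given $\mathcal G_t$, the $\xi_u$ are independent and their laws are good. A player's hints depend only on its own state, its own earlier hints, the words and fresh randomness. So the hints of different players are independent given $\Pi$.

Let $U_{u,t}$ and $C_{u,t}$ be the mean and covariance of $\tilde X_u$ given $\mathcal G_t$. Condition on $\mathcal G_s$, and let $P$ be an observation of $a=U_{u,t}-U_{u,s}$. Then $\mathbb E[a\mid P]=\mathbb E[\tilde X_u\mid P]-U_{u,s}$ and $I(\xi_u;P)\le I(a;P)$. By (10), $a$ is $K$-stable. The same holds for $\tilde X_u$, so $C_{u,t}\preceq\frac K2I$ by (1).

Place $M^u_t=m_2^{-1/2}(U_{u,t}-U_{u,0})$ in the coordinate block of the group of $u$. This defines the required martingale.

**Hints barely move the final mean.** Expand $I(\xi_u;\mathcal G_T)$ and $I(\xi_u;\Pi)$ by the chain rule. Only the steps of $u$ contribute. Each word contributes its conditional entropy, which conditioning on hints can only reduce. The hints remove total variance at most $d$. Therefore
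$$I(X_u;\mathcal G_T\mid\Pi)\le I(\xi_u;\mathcal G_T\mid\Pi)\le d/K .$$

The I-MMSE identity [16] states that, for $X$ of finite variance and an independent standard Gaussian $Z'$,
$$I(X;\sqrt sX+Z')=\tfrac12\int_0^s\operatorname{mmse}(X\mid\sqrt tX+Z')\,dt .$$
Apply it conditionally, with $V=X_u/D+Z_u'$. Since the integrand is nonincreasing,
$$\frac dK\ge I(V;\mathcal G_T\mid\Pi)=I(X_u;V\mid\Pi)-I(X_u;V\mid\mathcal G_T)\ge\frac{\operatorname{mmse}_c(X_u\mid\Pi,V)-\operatorname{mmse}_c(X_u\mid\mathcal G_T)}{2D^2}.$$
By the definition of $\zeta$, it follows that
$$\operatorname{avg}_u\mathbb E_c\|U_{u,T}-U_u\|^2\le2\zeta d.\tag{11}$$
Given $\Pi$, these differences are centered and independent. This proves the first estimate.

**The clock.** Let $Q^u$ be the clock of $U_{u,t}$, with increments $\Sigma^u_t$, so that $Q_v=\operatorname{avg}_{u\in v}Q^u_T$. Since $\mathbb E_c[Q^u_T-Q^u_{t-1}\mid\mathcal G_{t-1}]\preceq C_{u,t-1}\preceq\frac K2I$,
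$$\mathbb E_c\|Q^u_T\|_F^2\le2\sum_t\mathbb E_c\operatorname{tr}\Sigma^u_t(Q^u_T-Q^u_{t-1})\le Kd.\tag{12}$$
Also $\mathbb E_c\|C_{u,T}\|_F^2\le Kd/2$.

The processes $C_{u,t}+Q^u_t$ are martingales that move at different steps, so their increments are orthogonal across $u$. The matrices $C_{u,T}-\mathbb E_c[C_{u,T}\mid\Pi]$ are also orthogonal across $u$. Using $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$, we obtain
$$\mathbb E_c\Big\|Q_v+\operatorname{avg}_{u\in v}\big(\mathbb E_c[C_{u,T}\mid\Pi]-C_{u,0}\big)\Big\|_1\le3d\sqrt{K/m_2}\le3d/D .$$
Here $\|C_{u,0}-I\|_1\le2d/D$. By the law of total covariance, $C_u-\mathbb E_c[C_{u,T}\mid\Pi]$ is positive semidefinite, with expected trace at most $\mathbb E_c\|U_{u,T}-U_u\|^2+d/D$. With (11), this proves the second estimate.

In a one-pass protocol, each $Q^u_T$ depends only on the state and hints of $u$. These matrices are then independent, and (12) gives the last estimate. ∎

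### A.8 Proof of Lemma 9

For each height $j<D$, average over the nodes $v$ of that height to define
$$\varepsilon_j(\gamma)=\tfrac1d\operatorname{avg}_v\mathbb E\operatorname{tr}C_v,\qquad\varphi_j(\gamma)=\tfrac1d\operatorname{avg}_v\mathbb Ef(C_v),\qquad f(A)=\ln\det(I+A).$$
Both quantities lie in $[0,1]$. Let $u$ range over the descendants of $v$ at any fixed lower height. The rectangle property and the law of total covariance give
$$C_v\succeq\mathbb E[\operatorname{avg}_uC_u\mid\Pi_v,Y].\tag{13}$$
Since $f$ is increasing and concave, both quantities are nondecreasing in $j$. Averaging over $\ell$ therefore gives
$$\mathbb E[\varepsilon_{\ell+k}-\varepsilon_\ell],\ \ \mathbb E[\varphi_{\ell+k}-\varphi_\ell]\ \le\ \frac k{D-k}\le\frac{50\lambda}D.\tag{14}$$

The function $\varepsilon_j$ is nonincreasing in $\gamma$. The least error available to the root is $nd\,\varepsilon_{D-1}(0)$. Hence $\varepsilon_j(\gamma)\le1-\alpha$ for all $j$ and $\gamma$, which gives the third estimate.

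By orthogonality, the left side of the second estimate equals $d\,\mathbb E[\varepsilon_{\ell+k_2}-\varepsilon_\ell]$. So that estimate follows from (14).

The observation $X_u/D+Z'_u$ can be formed from fresh observations of the leaves at signal-to-noise ratio $D^{-2}$. Since $\gamma$ is uniform on $[0,1/D]$,
$$\mathbb E\zeta\le\frac1D+\mathbb E\big[\varepsilon_\ell(\gamma)-\varepsilon_\ell(\gamma+D^{-2})\big]\le\frac2D .$$

It remains to construct $B$. Let $\hat C_v$ be $\bar C_v$ with its eigenvalues capped at one. Since $Q_v\succeq0$,
$$\|\bar C_v-\hat C_v\|_1=\operatorname{tr}(\bar C_v-I)_+\le\|Q_v+\bar C_v-I\|_1 .$$
By Lemma 8, the left side has mean at most $Cd/D$. Put
$$B=\mathbb E[\operatorname{avg}_v\hat C_v\mid\gamma,z,Y,\Pi_z].$$
Then $0\preceq B\preceq I$. By (13), $B\preceq C_z$, so $\mathbb E\operatorname{tr}B\le(1-\alpha)d$.

On matrices between $0$ and $I$, the function $f$ is $\frac14$-strongly concave for the Frobenius norm. On all positive semidefinite matrices, it is $1$-Lipschitz for the trace norm. Therefore
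$$\tfrac18\mathbb E\operatorname{avg}_v\|\hat C_v-B\|_F^2\le\mathbb Ef(B)-\mathbb E\operatorname{avg}_vf(\hat C_v)\le d\,\mathbb E[\varphi_{\ell+k}-\varphi_\ell]+Cd/D .$$
Now use (14) and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$. ∎

### A.9 Proof of Theorem 1

We may assume $b\le D$ and $\lambda/D\le\alpha^2/50$, since otherwise the claim is trivial. In particular, $k\le D/2$.

For each context, apply Theorem 4 to the martingale of Lemma 8, with $N=m_1d$ and
$$W=(\Pi_v)_v,\qquad c_W=(U_v-\mathbb E_cX_v)_v,\qquad J=\Pi_z,\qquad q_J=\operatorname{diag}(I-B,\dots,I-B).$$
Bound the terms involving the martingale by Lemma 8. The resulting inequality no longer involves the hints, and we average it over contexts.

**Entropies.** Given the context, the groups' upward words, listed in time order, form a prefix-free description of $W$. So $H(W)$ has mean at most $Nb\ln2$. Likewise, $H(J)$ has mean at most $bd\ln2\le N/D$, since $m_1\ge D^2$.

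**Approximation errors.** By Lemmas 8 and 9, the endpoint error has mean at most $CN\lambda/D$, and the clock error has mean at most $CN\sqrt{\lambda/D}$. Also $\mathbb E\operatorname{tr}q_J\ge\alpha N$.

**Transfer error.** Let $x=(k_2-k_1)/6\ge3$. Then $\beta=D\Delta^{-x}$ and $\log_22T\le4D\log_2\Delta\,\log_22r$. Since $\Delta^{-x}\log_2\Delta\le2^{-x}$, the choice of $k_2$ gives $\beta\log_22T\le4/D$.

Altogether,
$$b\ln2\ \ge\ \frac\alpha2\ln\frac1\tau-\frac C\tau\sqrt{\frac\lambda D}.$$
Taking $\tau=\alpha^{-1}\sqrt{\lambda/D}$ proves the general bound.

For a one-pass protocol, assume instead that $\lambda/D\le\alpha/50$. Take $J$ constant and $q_J=\mathbb E_cQ_T\preceq I$. By Lemmas 8 and 9, the clock error is at most $N/D$, and $\operatorname{tr}q_J$ has mean at least $(\alpha-C/D)N$. Since $\ln(1/\tau)\le1/\tau$, we obtain
$$b\ln2\ \ge\ \frac\alpha2\ln\frac1\tau-\frac{C\lambda}{\tau D}.$$
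Taking $\tau=\lambda/(\alpha D)$ completes the proof. ∎
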